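\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LSD}{\mathrm{LSD}_{\beta,\gamma}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Minimum Logarithmic Super Divergence Estimator in Discrete Models:
Exact Conditions for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic super divergence (LSD) generates a family of estimators indexed
by two tuning parameters $\beta$ and $\gamma$. Maji, Ghosh and Basu (2014a)
stated that these estimators are asymptotically normal in discrete models, under
a summability condition and a bound on a likelihood ratio. We replace those
hypotheses by a necessary and sufficient condition, which is valid in twice
differentiable models whether or not they are correctly specified. We then find
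all the tuning parameters for which, in a correctly specified and identified
model, differentiability in quadratic mean is enough by itself. For power law
tails we obtain the exact threshold for normality and the non-normal limits
beyond it. These examples show that the earlier theorem is false whenever
$\gamma(1-\beta)>\max(1/2,\beta)$.
\end{abstract}

\section{Introduction}

For count data, a minimum divergence estimator can be computed directly from the
relative frequencies. With finitely many cells its large sample theory is
classical and requires very little smoothness (Birch, 1964; Cressie and Read,
1984). With infinitely many cells, some cells have small expected counts at every
sample size, and the usual linearization fails on them. Simpson (1987) controlled
these cells for the Hellinger distance by a summability condition on the square
roots of the probabilities. Lindsay (1994) did the same for a large class of
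disparities. Kuchibhotla and Basu (2017) gave general sufficient conditions for an
asymptotic representation of the minimum disparity estimator itself, as opposed
to some root of its estimating equation.

Our subject is the logarithmic super divergence (LSD) of Maji, Ghosh and Basu
(2014b). The main theorem of Maji, Ghosh and Basu (2014a, Theorem 5; see also
2016) follows Lindsay's method, as does the parallel result of Ghosh (2015) for
the $S$-divergence. It asserts that the estimating equation has a consistent and
asymptotically normal sequence of roots. The hypotheses include dominated third
derivatives, square root summability (their Assumption 5) and a uniform bound on
a power of the ratio of the true and model densities (their Assumption 7). The
most general version that we know is Corollary 2 of Roy et al.~(2026), which
treats a wider class of divergences under hypotheses of the same form.

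In the present paper we obtain exact conditions. Write $A=1+\gamma(1-\beta)$ and
$B=1+\beta-A$. For twice differentiable models and every $A>0$, we show that the
normal limit holds if and only if a deterministic bias is $o(n^{-1/2})$ and, when
$A>1$, a weighted score satisfies a tail condition (Theorems \ref{th:main} and
\ref{th:explicit}). We next drop the smoothness and tail assumptions. We show
that the global minimizer is asymptotically normal in every correctly specified,
identified model which is differentiable in quadratic mean if and only if
\[
B>0\quad\text{and}\quad \max(1,A)\le 2\beta
\]
(Theorem \ref{th:dqm}). Finally, for probabilities decaying like $x^{-s}$ and
$A\neq1$, the threshold for normality is $s(1+2\beta)>\max(2,2A-1)$ (Theorem
\ref{th:power}). Beyond it both the rate and the limit depend on $\gamma$. This
yields counterexamples to the theorem of Maji, Ghosh and Basu (2014a) and to the
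corollary of Roy et al.~(2026).

Several of our tools come from elsewhere. Separating the cells with expected
count below one, and replacing their counts by Poisson variables, is standard for
infinite urn schemes (Karlin, 1967). Sufficient conditions for the normality of
related plug-in statistics are given by Pietrzak et al.~(2016) and Grabchak and
Zhang (2018). The idea of deducing normality from the differentiability of a
minimum distance functional appears in Beran (1977), Pollard (1980) and Millar
(1984).

Section \ref{sec:lsd} recalls the divergence and rewrites its estimating
equation. Section \ref{sec:smooth} proves the necessary and sufficient condition,
and Section \ref{sec:dqm} deals with differentiability in quadratic mean. Section
\ref{sec:ex} contains the examples and Section \ref{sec:conc} some closing
remarks. The consistency arguments and one construction are in the Appendix.

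\section{The Logarithmic Super Divergence}\label{sec:lsd}

Let $\mathcal X$ be countable. A density is a probability mass function on
$\mathcal X$. We write $\|\cdot\|_k$ for the $\ell^k$ norm, $|\cdot|$ for the
Euclidean or operator norm, and $C$ for a constant which may change from line to
line. For $\beta\ge0$ and $\gamma\in\mathbb R$, put $\kappa=1+\beta=A+B$. The LSD
between densities $r$ and $f$ is
\[
\LSD(r,f)=\frac1A\log\sum f^{\kappa}-\frac{\kappa}{AB}\log\sum f^Br^A
+\frac1B\log\sum r^{\kappa},
\]
understood as a limit when $AB=0$. For $\beta=0$ it gives the same estimators as
the power divergences of Cressie and Read (1984). In particular $A=1/2$, $1$ and
$2$ then correspond to the Hellinger distance, maximum likelihood and Pearson's
$\chi^2$. For $\gamma=0$ it is the logarithmic density power divergence of Jones
et al.~(2001).

We assume throughout that $A>0$. For $A\le0$ the divergence is infinite as soon
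as $r$ vanishes on a cell where $f$ does not. This always happens for relative
frequencies when the support of $f$ is infinite.

\subsection{Estimating Equation}

Let $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$ be the model. Put
$\rho(z)=z^B/B$ if $B\ne0$ and $\rho(z)=\log z$ if $B=0$, and define
\[
h_\theta=\frac{f_\theta}{\|f_\theta\|_\kappa},\qquad m_\theta=\rho(h_\theta),
\qquad M(r,\theta)=\sum_{x:\,r(x)>0}r^A(x)m_\theta(x).
\]
Up to a term free of $\theta$, $\LSD(r,f_\theta)$ equals
$-\frac{\kappa}{AB}\log\{BM(r,\theta)\}$ if $B\neq0$, and
$-M(r,\theta)/\|r\|_\kappa^\kappa$ if $B=0$. Minimizing the divergence is
therefore the same as maximizing $M(r,\cdot)$. We write $T(r)$ for any global
maximizer.

Let $X_1,\dots,X_n$ be a random sample from a density $g$, with cell counts $N_x$
and relative frequencies $r_n(x)=N_x/n$. Put $M_n=M(r_n,\cdot)$. The estimating
equation is
\begin{equation}\label{eq:ee}
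\nabla M_n(\theta)=\sum r_n^A\,\nabla m_\theta=0 .
\end{equation}
With $u_\theta=\nabla\log f_\theta$, termwise differentiation gives
$\nabla m_\theta=h_\theta^Bv_\theta$, where
$v_\theta=u_\theta-\sum h_\theta^\kappa u_\theta$. The estimating function of
Maji, Ghosh and Basu (2014a) is $\|f_\theta\|_\kappa^{\kappa+B}\nabla M_n(\theta)$,
so the roots are the same.

\section{Asymptotic Properties in Twice Differentiable Models}\label{sec:smooth}

In this section sums run over the support of $g$, and $X$ has density $g$. Let
$\theta^g$ be the best fitting parameter. We make the following assumptions.
\begin{enumerate}
\item[(C1)] Each $m_\theta(x)$ is twice continuously differentiable on an open
ball $\omega\subseteq\Theta$ centred at $\theta^g$. With $w=\nabla m_{\theta^g}$
and $D=|w|+\sup_{\theta\in\omega}|\nabla^2m_\theta|$, we have $\sum g^AD<\infty$
if $A\le1$, and $\sum gD^{1/A}<\infty$ if $A>1$.
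\item[(C2)] $\sum g^Aw=0$, and $J=-\sum g^A\nabla^2m_{\theta^g}$ is positive
definite.
\item[(C3)] $\sum g^{2A-1}|w|^2<\infty$.
\end{enumerate}
In both cases (C1) implies $\sum g^AD<\infty$. For $A=1$ these are the textbook
conditions for an $M$-estimator. Define
\[
\psi=Ag^{A-1}w,\qquad V=E\,\psi(X)\psi(X)^T,\qquad
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i),\qquad U_n=\sum r_n^Aw .
\]
Assumption (C3) says only that $V$ is finite, so that
$Z_n\xrightarrow{d}N_p(0,V)$. The matrices $J_g$ and $V_g$ of Maji, Ghosh and
Basu (2014a) are $cJ$ and $c^2V$ with $c=\|f_{\theta^g}\|_\kappa^{\kappa+B}$.
Their conclusion for a consistent sequence of roots $\theta_n$ is thus
\begin{equation}\tag{N}
\sqrt n(\theta_n-\theta^g)\xrightarrow{d}N_p(0,J^{-1}VJ^{-1}).
\end{equation}

Let $\tau_n=\{x:g(x)\le1/n\}$ be the set of sparse cells, and let
$d_n(x)=Er_n^A(x)-g^A(x)$. When $A>1$ we put $q=2/(2A-1)\in(0,2)$ and
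$z_n=n^{1/q}=n^{A-1/2}$, and we consider the tail condition
\begin{equation}\tag{T}
P(|w(X)|>z)=o(z^{-q})\quad\text{as }z\to\infty .
\end{equation}
By monotonicity, (T) is equivalent to $nP(|w(X)|>z_n)\to0$. For $A>1$ we also
have
\begin{equation}\label{eq:head}
\{x:|w(x)|>z_n\}\subseteq\tau_n\quad\text{for all large }n .
\end{equation}
Indeed, a cell violating this inclusion has $g^{2A-1}|w|^2>1$. By (C3) there are
only finitely many such cells, and $z_n\to\infty$.

We need three lemmas.

\begin{lemma}\label{lem:mom}
Fix a cell $x$ and let $\lambda=ng(x)$. The following hold at $x$, with $C$
depending only on $A$.
\begin{enumerate}
\item $nE(r_n^A-g^A)^2$ is at most $Cg^{2A-1}$ if $A\le1$ or $\lambda>1$, and at
most $Cn^{2-2A}g$ otherwise.
\item If $\lambda>1$, then $|d_n|\le Cg^{A-1}/n$. If $\lambda\le1$, then
$|d_n|\le g^A$ for $A\le1$, and $|d_n|\le Cn^{1-A}g$ for $A>1$.
\item $(A-1)d_n\ge0$. If $\lambda\le1$ and $n\ge2$, then $|d_n|\ge|A-1|g^A/4$.
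\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=N_x/\lambda$, so that $r_n^A=g^AY^A$, $EY=1$ and $\Var\,Y\le1/\lambda$. For
$\lambda>1$ and $k\ge2$, Rosenthal's inequality gives
$E|Y-1|^k\le C_k\lambda^{-k/2}\le C_k/\lambda$. For $\lambda\le1$ and $k>0$, the
bound $P(N_x=j)\le\lambda^j/j!$ gives
\begin{equation}\label{eq:small}
EN_x^k\le C_k\lambda,\qquad E[N_x^k;N_x\ge2]\le C_k\lambda^2 .
\end{equation}
We have $|Y^A-1|\le|Y-1|$ for $A\le1$, and $|Y^A-1|\le C(|Y-1|+|Y-1|^A)$ for
$A>1$. This proves the first bound of part 1. The second follows from
$(r_n^A-g^A)^2\le n^{-2A}(N_x^{2A}+\lambda^{2A})$ and \eqref{eq:small}.

Next, $d_n=g^AE\varphi(Y)$ with $\varphi(y)=y^A-1-A(y-1)$. On $[0,\infty)$ we have
$(A-1)\varphi\ge0$ and $|\varphi(y)|\le C\{(y-1)^2+|y-1|^{\max(2,A)}\}$. This
gives the sign of $d_n$ and the bound for $\lambda>1$. For $\lambda\le1$, use
$0\le Er_n^A\le g^A$ when $A\le1$, and \eqref{eq:small} when $A>1$. The lower
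bound holds because $\varphi(0)=A-1$ and $P(Y=0)\ge(1-1/n)^n\ge1/4$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $S_n$ be nonrandom sets of cells such that each cell lies in $S_n$ for all
large $n$. If $A>1$, suppose also that
$n^{2-2A}\sum_{S_n\cap\tau_n}g|w|^2\to0$. Then
\[
\sqrt n\sum_{S_n}(r_n^A-Er_n^A)\,w=Z_n+o_P(1).
\]
\end{lemma}

\begin{proof}
We may take $w$ to be scalar. The series converges absolutely by Lemma
\ref{lem:mom}(2). For $x\ne y$, the conditional law of $N_y$ given $N_x$ is
binomial with $n-N_x$ trials. Hence $E(N_y^A\mid N_x)$ is nonincreasing in $N_x$,
and $\mathrm{Cov}(N_x^A,N_y^A)\le0$. (This is a case of the negative association
of the multinomial law; see Joag-Dev and Proschan, 1983.) Splitting the cells
according to the sign of $w$, and using Fatou's lemma for infinite sums, we get
for $S\subseteq S_n$
\begin{equation}\label{eq:var}
\Var\Big(\sum_Sr_n^Aw\Big)\le2\sum_Sw^2\,\Var(r_n^A).
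\end{equation}
Fix a finite set $F$. By \eqref{eq:var} and Lemma \ref{lem:mom}(1), the cells
outside $F$ contribute to the left side of the assertion a term with second
moment at most $C\sum_{F^c}g^{2A-1}w^2+o(1)$. The same bound holds for their
contribution to $Z_n=\sqrt n\sum(r_n-g)\psi$. The contributions of $F$ to the two
sides differ by $o_P(1)$, by the delta method and because $d_n(x)=O(1/n)$ for
fixed $x$. Now let $F$ increase to the support and use (C3).
\end{proof}

\begin{lemma}\label{lem:nec}
If $A>1$ and $\sqrt n\,U_n\xrightarrow{d}N_p(0,V)$, then (T) holds.
\end{lemma}

\begin{proof}
It is enough to treat each coordinate of $w$, so let $w$ be scalar. Put
$\pi_n=\sum_{\tau_n}g$, which tends to zero, and
$R_n=z_n^{-1}\sum_{\tau_n}N_x^Aw(x)$. Lemma \ref{lem:lin} with $S_n=\tau_n^c$
gives
\[
\sqrt n\,U_n=Z_n+R_n+c_n+o_P(1)
\]
with nonrandom $c_n$. Let $X_i'=X_i$ if $X_i\notin\tau_n$. Otherwise let $X_i'$
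be an independent draw from $g$ conditioned on $\tau_n^c$. The sample $(X_i')$ is
independent of the counts in $\tau_n$. Hence
$Z_n'=n^{-1/2}\sum_i\{\psi(X_i')-E\psi(X_i')\}$ is independent of $R_n$, and
\[
E(Z_n-Z_n')^2\le2\sum_{\tau_n}g\psi^2+\frac{2\pi_nV}{1-\pi_n}\to0 .
\]
Both $Z_n'$ and $Z_n'+R_n+c_n$ therefore converge in law to $N(0,V)$. It follows
that $|Ee^{itR_n}|\to1$ for every $t$.

The laws $\mathrm{Bin}(n,\pi_n)$ and $\mathrm{Poisson}(n\pi_n)$ are within total
variation distance $\pi_n$ of each other (Barbour and Hall, 1984). So the last
conclusion remains true if the counts in $\tau_n$ are replaced by independent
Poisson variables $\tilde N_x$ with means $ng(x)$. Let $\phi_x$ be the
characteristic function of $\tilde N_x^Aw(x)/z_n$. Then $\prod_{\tau_n}|\phi_x|^2$
is a characteristic function which tends to one pointwise, and hence uniformly on
$[0,2]$. Consequently $\sum_{\tau_n}(1-|\phi_x|^2)\to0$ uniformly on $[0,2]$. By
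considering two independent copies of $\tilde N_x$, one equal to $0$ and the other
to $1$, we see that
\[
1-|\phi_x(t)|^2\ge2e^{-2}\,ng(x)\{1-\cos(tw(x)/z_n)\}.
\]
Also $\int_0^2(1-\cos ta)\,dt\ge1$ whenever $|a|\ge1$. Integrating over $t$ gives
$nP(X\in\tau_n,\,|w(X)|>z_n)\to0$, and (T) follows from \eqref{eq:head}.
\end{proof}

From now on $S_n$ denotes the whole support if $A\le1$, and the set
$\{x:|w(x)|\le z_n\}$ if $A>1$. The relevant bias is
\[
b_n=\sum_{x\in S_n}\{Er_n^A(x)-g^A(x)\}\,w(x).
\]

\begin{theorem}\label{th:main}
Assume (C1)--(C3).
\begin{enumerate}
\item There is a ball about $\theta^g$ in which, with probability tending to one,
\eqref{eq:ee} has exactly one root $\theta_n$, and
$\theta_n\xrightarrow{P}\theta^g$. Suppose in addition that $B>0$ and that
$\sup_{|\theta-\theta^g|\ge\epsilon}M(g,\theta)<M(g,\theta^g)$ for all
$\epsilon>0$. Then $\theta_n=T(r_n)$ with probability tending to one.
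\item If $A\le1$, or if $A>1$ and (T) holds, then
\[
\theta_n-\theta^g=J^{-1}(n^{-1/2}Z_n+b_n)+o_P(n^{-1/2}+|b_n|).
\]
\item For $A\le1$, (N) holds if and only if $\sqrt n\,b_n\to0$. For $A>1$, (N)
holds if and only if (T) holds and $\sqrt n\,b_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is proved in the Appendix, together with the relation
\begin{equation}\label{eq:root}
U_n=\{J+o_P(1)\}(\theta_n-\theta^g).
\end{equation}
For part 2 it is then enough to show that
\begin{equation}\label{eq:U}
U_n=n^{-1/2}Z_n+b_n+o_P(n^{-1/2}).
\end{equation}
If $A\le1$, this is Lemma \ref{lem:lin}, since $\sum g^Aw=0$. Let $A>1$ and
assume (T). Integrating the tail of $|w(X)|$ gives
\begin{equation}\label{eq:trunc}
\sum_{S_n}g|w|^k=o(z_n^k/n)\quad\text{for every }k>q .
\end{equation}
The case $k=2$ is the hypothesis of Lemma \ref{lem:lin}. By (T), the whole sample
lies in $S_n$ with probability tending to one. By the Cauchy--Schwarz inequality,
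\begin{equation}\label{eq:out}
\sum_{S_n^c}g^A|w|\le\Big(\sum_{S_n^c}g\Big)^{1/2}
\Big(\sum g^{2A-1}|w|^2\Big)^{1/2}=o(n^{-1/2}).
\end{equation}
These facts give \eqref{eq:U}.

By \eqref{eq:root}, (N) is equivalent to $\sqrt n\,U_n\xrightarrow{d}N_p(0,V)$.
When $A>1$ this forces (T), by Lemma \ref{lem:nec}. Whenever \eqref{eq:U} holds,
it is equivalent to $\sqrt n\,b_n\to0$. This proves part 3.
\end{proof}

In most cases the criterion can be read off from the tail of $g$, without
computing $b_n$. Consider the condition
\begin{equation}\tag{W}
\Lambda(y):=\sum_{x:\,g(x)\le y}g^A(x)|w(x)|=o(\sqrt y)\quad\text{as }y\downarrow0 .
\end{equation}

\begin{theorem}\label{th:explicit}
Assume (C1)--(C3). If $A=1$, then (N) holds. For $A\neq1$ we have the following.
\begin{enumerate}
\item If $A<3/2$, then (W) implies (N). If $A=3/2$, then $\sum g|w|<\infty$
implies (N).
\item If $A>3/2$, then (N) holds if and only if (T) holds.
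\item If each coordinate of $w$ has constant sign outside a finite set, then (N)
implies (W).
\end{enumerate}
\end{theorem}

\begin{proof}
For $A=1$ we have $b_n=0$. For any $A$, condition (W) and Lemma \ref{lem:mom}(2)
give
\begin{equation}\label{eq:dyadic}
\sum_{\tau_n^c}|d_nw|\le\frac Cn\sum_{\tau_n^c}g^{A-1}|w|
\le C\sum_{j\ge0}2^{-j}\Lambda(2^{j+1}/n)=o(n^{-1/2}).
\end{equation}
The last step is dominated convergence, as $\Lambda(y)/\sqrt y$ is bounded on
$(0,\infty)$.

If $A<1$, the sparse cells contribute at most $\Lambda(1/n)$ to $|b_n|$, and
part 1 follows. If $1<A<3/2$, then (W) gives
\[
\sum_{\tau_n}g|w|\le\sum_{j\ge0}(2^{j+1}n)^{A-1}\Lambda(2^{-j}/n)=o(n^{A-3/2}).
\]
If $A=3/2$ and $\sum g|w|<\infty$, then both (W) and
$\sum_{\tau_n}g|w|=o(n^{A-3/2})$ are immediate. In either case Lemma
\ref{lem:mom}(2) and \eqref{eq:dyadic} give $\sqrt n\,b_n\to0$, while Markov's
inequality and \eqref{eq:head} give (T). This proves part 1.

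Let $A>3/2$ and assume (T). Since $q<1$, \eqref{eq:trunc} gives
$n^{1-A}\sum_{S_n}g|w|=o(n^{-1/2})$. This controls the contribution of the sparse
cells to $b_n$. Together with \eqref{eq:out} it also gives
$\Lambda(1/n)=o(n^{-1/2})$, which is (W), so that \eqref{eq:dyadic} applies. Thus
$\sqrt n\,b_n\to0$, and part 2 follows from Theorem \ref{th:main}.

For part 3, fix a coordinate $w_j$. The finitely many exceptional cells
contribute $O(1/n)$ to $b_n$. By Lemma \ref{lem:mom}(3) all the other terms of
the $j$th coordinate of $b_n$ have the same sign, and $\sqrt n\,b_n\to0$ implies
$\sum_{S_n\cap\tau_n}g^A|w_j|=o(n^{-1/2})$. When $A>1$, (N) also implies (T) and
hence \eqref{eq:out}. Therefore $\Lambda(1/n)=o(n^{-1/2})$.
\end{proof}

For $A\le1$ these results contain the theorem of Maji, Ghosh and Basu (2014a). To
see this, differentiate $\sum f_\theta^\kappa$ termwise, as they do. Their
Assumption 7 says that $g^{A-1}f_\theta^B\le Cf_\theta^\beta$, so near $\theta^g$
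\[
g^A|\nabla^2m_\theta|\le Cgf_\theta^\beta(1+|u_\theta|^2+|\nabla u_\theta|).
\]
The right side has a summable envelope, by their Assumptions 5 and 6 and the mean
value theorem. Their Assumptions 5 and 7 also give
\begin{equation}\label{eq:lindsay}
\sum g^{A-1/2}|w|<\infty ,
\end{equation}
which completes (C1) and implies both (C3) and (W). Their Assumption 4 gives
(C2). For $A>1$, condition (C1) does not follow from their assumptions. Section
\ref{sec:counter} shows that some change is unavoidable there, because those
assumptions do not even ensure consistency.

\section{Asymptotic Properties under Differentiability in Quadratic Mean}
\label{sec:dqm}

We now ask for which tuning parameters no condition on tails or on second
derivatives is needed. Let $g=f=f_{\theta_0}$, with $\theta_0$ interior to
$\Theta$. We call the model \emph{regular} at $\theta_0$ if the following hold.
\begin{enumerate}
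\item[(R1)] There is $u:\mathcal X\to\mathbb R^p$, with $\sum fuu^T$ finite and
nonsingular, such that
\[
\big\|\sqrt{f_{\theta_0+t}}-\sqrt f-\tfrac12t^Tu\sqrt f\big\|_2=o(|t|).
\]
\item[(R2)] The map $\theta\mapsto f_\theta$ is continuous into $\ell^1$ near
$\theta_0$. If $c_kf_{\theta_k}\to f$ pointwise for some constants $c_k>0$, then
$\theta_k\to\theta_0$.
\end{enumerate}
Condition (R1) is differentiability in quadratic mean (Le Cam, 1970), and it
implies $\sum fu=0$. Condition (R2) is an identifiability requirement. The
constants $c_k$ appear because the LSD does not change when $f_\theta$ is
rescaled. It holds for every continuous one-to-one parametrization with compact
$\Theta$. The support of $f_\theta$ may depend on $\theta$. Define
\[
v=u-\frac{\sum f^\kappa u}{\sum f^\kappa},\qquad I=\sum f^{1+\beta}vv^T,\qquad
K=\sum f^{1+2\beta}vv^T .
\]
The matrix $I$ is positive definite. Indeed, if $t^Tv=0$ on the support of $f$,
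then $t^Tu$ is constant there, hence zero, and so $t=0$. For $\beta\ge1/2$ we
have $f^\beta|v|\in\ell^2$, and we put $L(r)=\sum(r-f)f^\beta v$. The range of
tuning parameters that we shall identify is
\begin{equation}\label{eq:region}
B>0,\qquad\max(1,A)\le2\beta .
\end{equation}

\begin{lemma}\label{lem:ineq}
Assume \eqref{eq:region}. For every $\epsilon>0$ there is $C_\epsilon$ such that,
for all $r,a,b\in[0,1]$,
\[
|r^A-b^{2A}|\;|a^{2B}-b^{2B}|\le\epsilon(r-b^2)^2+C_\epsilon(a-b)^2 .
\]
\end{lemma}

\begin{proof}
Let $y=|r-b^2|$ and $z=|a-b|$. The first factor is at most $Cyb^{2A-2}$ if
$y<b^2$, and at most $Cy^A$ otherwise. The second is at most $Czb^{2B-1}$ if
$z<b$, and at most $Cz^{2B}$ otherwise. Up to a constant, the product is
therefore bounded as follows.
\begin{itemize}
\item If $y<b^2$ and $z<b$, by $yzb^{2\beta-1}$.
\item If $y<b^2$ and $z\ge b$, by $yz^{2\beta}$ when $A\ge1$, and by $y^Az^{2B}$
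when $A<1$.
\item If $y\ge b^2$ and $z<b$, by $y^{\beta+1/2}z$ when $B\ge1/2$, and by
$y^Az^{2B}$ when $B<1/2$.
\item If $y\ge b^2$ and $z\ge b$, by $y^Az^{2B}$.
\end{itemize}
As $2\beta\ge1$, the product is always at most $C(yz+y^Az^{2B})$. The condition
$A\le2\beta$ is the same as $A+2B\ge2$. Let $\eta>0$. If $z\le\eta y$, then
$yz+y^Az^{2B}\le(\eta+\eta^{2B})y^2$. Otherwise
$yz+y^Az^{2B}\le(\eta^{-1}+\eta^{-A})z^2$. It remains to take $\eta$ small.
\end{proof}

\begin{lemma}\label{lem:quad}
Assume \eqref{eq:region} and (R1), and take $\theta_0=0$. As $\theta\to0$ and as
the density $r$ tends to $f$ in $\ell^2$,
\[
\|f\|_\kappa^B\{M(r,\theta)-M(r,0)\}
=A\theta^TL(r)-\tfrac A2\theta^TI\theta+o(|\theta|^2+\|r-f\|_2^2).
\]
\end{lemma}

\begin{proof}
Put $a_\theta=(\|f\|_\kappa h_\theta)^{1/2}$. Then $a_0=\sqrt f$ and
$\sum a_\theta^{2\kappa}=\sum f^\kappa\le1$, so $a_\theta\le1$. By (R1),
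$f_\theta=f+\theta^Tuf+o(|\theta|)$ in $\ell^1$. Since $z^\kappa$ has a uniformly
continuous derivative on $[0,1]$, we get
$\sum f_\theta^\kappa=\sum f^\kappa+\kappa\theta^T\sum f^\kappa u+o(|\theta|)$.
Consequently
\begin{equation}\label{eq:a}
\big\|a_\theta-a_0-\tfrac12\theta^Tv\sqrt f\big\|_2=o(|\theta|).
\end{equation}
The left side of the assertion equals $G(r,\theta)-Q(\theta)$, where
\begin{gather*}
G(r,\theta)=\frac1B\sum(r^A-f^A)(a_\theta^{2B}-a_0^{2B}),\qquad
Q(\theta)=\sum\Phi(a_\theta,a_0),\\
\Phi(a,b)=\frac{a^{2\kappa}-b^{2\kappa}}{\kappa}-\frac{b^{2A}(a^{2B}-b^{2B})}{B}.
\end{gather*}
Here we have used $\sum(a_\theta^{2\kappa}-a_0^{2\kappa})=0$. Now
\begin{equation}\label{eq:Phi}
\Phi(b,b)=0,\qquad\partial_a\Phi(a,b)=2a^{2B-1}(a^{2A}-b^{2A}).
\end{equation}
So $\Phi(a,b)/(a-b)^2$ extends continuously to the points $(b,b)$ with $b>0$,
where its value is $2Ab^{2\beta}$. It is therefore bounded on the set
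$\max(a,b)=1$. Being homogeneous of degree $2\beta$, it is bounded on the unit
square.

Let $F$ be a finite subset of the support of $f$. By Taylor's formula and
\eqref{eq:a}, the cells of $F$ contribute to $G-Q$ the amount
\[
A\sum_F(r-f)f^\beta\,\theta^Tv-\frac A2\sum_Ff^{1+\beta}(\theta^Tv)^2
+o(|\theta|^2+\|r-f\|_2^2).
\]
Put $\delta_F=\sum_{F^c}f|v|^2$. Since $f^{2\beta}\le f$, extending these two
sums to all cells changes them by at most
$C(\delta_F^{1/2}|\theta|\,\|r-f\|_2+\delta_F|\theta|^2)$. By \eqref{eq:a},
$\sum_{F^c}(a_\theta-a_0)^2\le\{\delta_F+o(1)\}|\theta|^2$. Lemma \ref{lem:ineq}
and the bound on $\Phi$ show that the cells outside $F$ contribute to $|G|+|Q|$
at most
\[
\epsilon\|r-f\|_2^2+C_\epsilon\{\delta_F+o(1)\}|\theta|^2 .
\]
The assertion follows on choosing first $\epsilon$ small and then $F$ large.
\end{proof}

\begin{theorem}\label{th:dqm}
For $\beta\ge0$ and $A>0$ the following statements are equivalent.
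\begin{enumerate}
\item[(a)] $B>0$ and $\max(1,A)\le2\beta$.
\item[(b)] In every model regular at $\theta_0$, $T(r)$ exists for all densities
$r$ close to $f$ in $\ell^2$, we have $f^\beta|v|\in\ell^2$, and
\[
T(r)=\theta_0+I^{-1}\sum(r-f)f^\beta v+o(\|r-f\|_2).
\]
\item[(c)] In every model regular at $\theta_0$,
$\sqrt n\{T(r_n)-\theta_0\}\xrightarrow{d}N_p(0,I^{-1}KI^{-1})$.
\item[(d)] In every model regular at $\theta_0$, $T(r_n)-\theta_0=O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), take $\theta_0=0$ and write $e=\|r-f\|_2$. It is shown in the
Appendix that $T=T(r)$ exists for small $e$ and that $T\to0$ as $e\to0$. We have
$|L(r)|\le Ce$. So Lemma \ref{lem:quad} and the inequality $M(r,T)\ge M(r,0)$ give
$|T|=O(e)$. Now put $\tilde\theta=I^{-1}L(r)$. The same lemma gives
\[
0\le\|f\|_\kappa^B\{M(r,T)-M(r,\tilde\theta)\}
=-\tfrac A2(T-\tilde\theta)^TI(T-\tilde\theta)+o(e^2).
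\]
Hence $T-\tilde\theta=o(e)$, which is (b).

We have $E\|r_n-f\|_2^2\le1/n$. Moreover
$\sum(r_n-f)f^\beta v=n^{-1}\sum_if^\beta(X_i)v(X_i)$ is an average of independent
vectors with mean zero and covariance matrix $K$. So (b) implies (c), and clearly
(c) implies (d).

If (a) fails, the Appendix constructs a regular model with $p=1$ and sample sizes
$n_k\to\infty$ such that, with probability tending to one, every global minimizer
satisfies $|T(r_{n_k})-\theta_0|>n_k^{-1/2}\log n_k$. Thus (d) implies (a).
\end{proof}

In the customary range $\beta\le1$, condition (a) reads $\beta\ge1/2$ and
$\gamma(1-\beta)\le2\beta-1$. For the logarithmic density power divergence it is
simply $\beta\ge1/2$. Statement (b) is Fr\'echet differentiability in $\ell^2$
and involves no sampling assumption. The expansion therefore holds whenever
$\|r_n-f\|_2=O_P(n^{-1/2})$, for example when $O(\sqrt n)$ of the observations are
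altered arbitrarily.

\section{Examples}\label{sec:ex}

In each specific model below, $g=f_{\theta_0}$ and $w=\|g\|_\kappa^{-B}g^Bv$. The
identity $\sum h_\theta^A\nabla m_\theta=0$ may be differentiated termwise in
these models. This gives $J=A\|g\|_\kappa^{-B}I$, so (C2) holds. Assumption (C3)
holds because the Fisher information is finite.

\subsection{The Poisson and Geometric Models}

Here $g(x)/f_\theta(x)$ is a multiple of $e^{tx}$, where $t$ takes both signs as
$\theta$ varies around $\theta_0$. The uniform bound on $(g/f_\theta)^{A-1}$ in the
earlier theorem therefore fails for every $A\ne1$. Our results do apply. The
function $v$ is affine in $x$, and for each $\epsilon>0$ we have
$D(x)\le Cg^B(x)e^{\epsilon x}$ when $\omega$ is small. This gives (C1).
Condition \eqref{eq:lindsay} holds, and for $A>3/2$
\[
E|w(X)|^q=C\sum g^{q(\beta+1/2)}|v|^q<\infty,
\]
which implies (T). By Theorem \ref{th:explicit}, (N) holds for all $\beta\ge0$
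and all $A>0$.

\subsection{Models with Power Law Tails}

Let $p=1$ and $\mathcal X\subseteq\{0,1,2,\dots\}$, and suppose that, as
$x\to\infty$,
\begin{equation}\label{eq:power}
g(x)\sim cx^{-s},\qquad w(x)\sim\eta\,g^B(x)(\log x)^k,
\end{equation}
where $c>0$, $s>1$, $k\ge0$ and $\eta\ne0$. This holds with $k=1$ for the zeta
model $f_\theta(x)=x^{-\theta}/\zeta(\theta)$ at $\theta_0=s$. It holds with
$k=0$ for the zero-modified model
\begin{equation}\label{eq:zm}
f_\theta(0)=\theta,\qquad f_\theta(x)=(1-\theta)\,\xi(x)\quad(x\ge1),\qquad
\xi(x)=x^{-s}/\zeta(s),
\end{equation}
where $0<\theta<1$. In both models $D(x)\le Cg^B(x)(1+x)^\epsilon$ when $\omega$
is small, so (C1) holds if $s\kappa>A$. We write $\alpha=1/s$, and $\Pi_\lambda$
for a Poisson variable with mean $\lambda$.

\begin{theorem}\label{th:power}
Assume (C1)--(C3), \eqref{eq:power} and $A\ne1$.
\begin{enumerate}
\item (N) holds if and only if $s(1+2\beta)>\max(2,2A-1)$.
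\item If $s(1+2\beta)<2$ and $B>\alpha-1$, then
\[
\frac{n^{\kappa-\alpha}}{(\log n)^k}(\theta_n-\theta^g)\xrightarrow{P}
\frac{\eta c^\alpha\alpha^{k+1}}{J}\int_0^\infty
(E\Pi_\lambda^A-\lambda^A)\lambda^{B-\alpha-1}\,d\lambda\ne0 .
\]
\item Suppose that $s(1+2\beta)<2A-1$ and $B<\alpha-1$. Put
$\iota=(1-\alpha)/|B|\in(0,1)$, and choose $\sigma_n$ with
$nP(|w(X)|>\sigma_n)\to1$. Then $\sigma_n=n^{1/\iota+o(1)}$ and
\[
\frac{n^A}{\sigma_n}(\theta_n-\theta^g)\xrightarrow{d}
\frac{\mathrm{sign}(\eta)}{J}\,Y_\iota,
\]
where $Y_\iota$ is positive stable with
$Ee^{-tY_\iota}=\exp\{-\Gamma(1-\iota)t^\iota\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $A\le3/2$. If $s(1+2\beta)>2$, then \eqref{eq:lindsay} holds,
and Theorem \ref{th:explicit}(1) gives (N). Otherwise
$\Lambda(y)\asymp y^{\kappa-\alpha}\log^k(1/y)$ is not $o(\sqrt y)$, and (N) fails
by Theorem \ref{th:explicit}(3).

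Let $A>3/2$, so that (N) is equivalent to (T). If $B\ge0$, then (T) holds, and so
does the stated inequality, because $2A-1\le1+2\beta$. If $B<0$, then
\begin{equation}\label{eq:rv}
P(|w(X)|>z)\sim Cz^{-\iota}(\log z)^{k\iota},\qquad\iota=(1-\alpha)/|B| .
\end{equation}
Hence (T) holds if and only if $\iota>q$, that is, if and only if
$s(1+2\beta)>2A-1$.

\emph{Part 2.} Put $\epsilon_n=n^{\alpha-\kappa}(\log n)^k$, so that
$\sqrt n\,\epsilon_n\to\infty$. Any fixed cell contributes $O(1/n)$ to
$EU_n=\sum d_nw$. For large $x$, Lemma \ref{lem:mom}(2) gives
\begin{equation}\label{eq:dom}
|d_n(x)w(x)|\le Cn^{-\kappa}(\log x)^kH(ng(x)),\qquad
H(\lambda)=\begin{cases}\lambda^\beta,&\lambda>1,\\
\lambda^{B+\min(1,A)},&\lambda\le1.\end{cases}
\end{equation}
On $\tau_n$ the same bound holds for $g^A|w|$. Write the sum over $x$ as
$(cn)^\alpha$ times an integral over $z>0$, with $x=\lceil(cn)^\alpha z\rceil$. For
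fixed $z$ we have $ng(x)\to\lambda=z^{-s}$ and
\[
\frac{n^\kappa d_n(x)w(x)}{(\log n)^k}\to
\eta\alpha^k(E\Pi_\lambda^A-\lambda^A)\lambda^B .
\]
By \eqref{eq:dom}, the left side is dominated by $CH(z^{-s})(1+\log^+z)^k$. This
function is integrable, because $\beta<\alpha<B+\min(1,A)$. After the
substitution $z=\lambda^{-\alpha}$, we find that $EU_n/\epsilon_n$ converges to
$J$ times the stated limit. That limit is nonzero by the strict form of Jensen's
inequality.

Now fix a large $R$. On the cells $x\le Rn^\alpha$, $ng(x)$ is bounded away from
zero. By \eqref{eq:var}, which is valid for any finite set, and Lemma
\ref{lem:mom}(1), these cells contribute $O_P(n^{-1/2})$ to $U_n-EU_n$. By
\eqref{eq:dom}, the remaining cells contribute a term whose absolute mean is at
most $\delta(R)\epsilon_n$, where $\delta(R)\to0$ as $R\to\infty$. Hence
$U_n-EU_n=o_P(\epsilon_n)$, and \eqref{eq:root} finishes the proof.

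\emph{Part 3.} Here $A>1$ and $\iota<\min(1,q)$, and \eqref{eq:rv} again holds. It
gives the order of $\sigma_n$. Outside a finite set $w$ has the sign of $\eta$,
and $n=o(\sigma_n)$. The limit theorem for sums of positive variables with a
regularly varying tail of index $-\iota\in(-1,0)$ (Feller, 1971, Section XIII.6)
thus gives $\sigma_n^{-1}\sum_iw(X_i)\xrightarrow{d}\mathrm{sign}(\eta)Y_\iota$.
By \eqref{eq:root}, it remains to show that
\[
n^AU_n-\sum_iw(X_i)=\sum_{\tau_n^c}N_x^Aw-\sum_{\tau_n^c}N_xw
+\sum_{\tau_n}(N_x^A-N_x)w
\]
is $o_P(\sigma_n)$. The first sum on the right has mean
$n^A(\sum_{\tau_n^c}d_nw-\sum_{\tau_n}g^Aw)$. By Lemmas \ref{lem:mom} and
\ref{lem:lin}, that sum is $O_P(n^{A-1/2}+n^{\alpha+|B|+o(1)})$. The second sum
has absolute mean at most $n^{\alpha+|B|+o(1)}$. Both are $o_P(\sigma_n)$, because
$\iota<q$ means $A-1/2<1/\iota$, and $\iota<1$ means $\alpha+|B|<1/\iota$.

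For the third sum choose $t\in(\iota,1)$ with $t|B|<2-\alpha$. This is possible
since $\iota|B|=1-\alpha$. By \eqref{eq:small},
\[
E\Big|\sum_{\tau_n}(N_x^A-N_x)w\Big|^t\le C\sum_{\tau_n}(ng)^2|w|^t
\le n^{\alpha+t|B|+o(1)} .
\]
This is $o(\sigma_n^t)$, as $t/\iota-\alpha-t|B|=\alpha(t/\iota-1)>0$.
\end{proof}

In the zeta model, for instance, the consistent root for the Hellinger distance
is efficient exactly when $s>2$. For $1<s<2$ its error is of order
$n^{-(1-1/s)}\log n$. The consistent root for Pearson's $\chi^2$ is efficient when
$s>3$, and has a stable limit of index $1-1/s$ when $2<s<3$.

\subsection{A Counterexample to the Earlier Theorem}\label{sec:counter}

Consider the model \eqref{eq:zm}. On any compact subinterval of $(0,1)$, the
score, its derivatives and the ratios $g/f_\theta$ and $f_\theta/g$ are bounded.
Hence Assumptions 1--7 of Maji, Ghosh and Basu (2014a) all hold as soon as
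$\sum g^{\beta+1/2}<\infty$, that is, when $s(1+2\beta)>2$. On such an interval the
assumptions of Corollary 2 of Roy et al.~(2026) hold as well.

Suppose that $\gamma(1-\beta)>\max(1/2,\beta)$, or equivalently
$A>\max(3/2,\kappa)$. Then we can choose $s$ with
\[
\max\Big(\frac2{1+2\beta},\frac A\kappa\Big)<s<\frac{2A-1}{1+2\beta}.
\]
By Theorems \ref{th:main}(1) and \ref{th:power}(1), no consistent sequence of
roots satisfies (N).

Consistency can fail too. Since the score takes only two values, \eqref{eq:ee}
reduces to
\[
\Big(\frac{\theta}{1-\theta}\Big)^A
=\frac{r_n^A(0)\sum_{x\ge1}\xi^\kappa(x)}{\sum_{x\ge1}r_n^A(x)\xi^B(x)} .
\]
The denominator is at least $n^{-A}\xi^B(\max_iX_i)$, and $\max_iX_i$ has exact
order $n^{1/(s-1)}$ in probability. If $A>s\kappa$, the denominator therefore
tends to infinity, and the only root tends to $0$ whatever the value of
$\theta_0$. This happens for $\beta=1/2$, $\gamma=6$ and $s=2$, where all the
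earlier assumptions hold. The earlier proof bounds $A\delta^{A-1}$, uniformly in
$x$, for $\delta$ between $g(x)/f_{\theta^g}(x)$ and $r_n(x)/f_{\theta^g}(x)$. That
step fails on the sparse cells.

\section{Conclusion}\label{sec:conc}

Under (C1)--(C3), only two things can prevent the normal limit of the minimum LSD
estimator. They are a bias coming from cells with small expected counts and, for
$A>1$, a few observations in extremely rare cells. In the range
\eqref{eq:region} the normal limit holds in every correctly specified regular
model, and this range cannot be enlarged.

Some questions remain. We have not found the limit laws on the boundaries between
the regimes of Theorem \ref{th:power}. For $A=3/2$, and for $A<3/2$ when $w$
changes sign infinitely often, the exact criterion is that of Theorem
\ref{th:main}, and we have not reduced it to a simpler form. We have also not
decided whether the earlier assumptions, without (C1), suffice when
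$1<A\le\max(3/2,\kappa)$.

\section*{Appendix}

\textbf{Consistency in Theorem \ref{th:main}.}
We first show that $\sum|r_n^A-g^A|D\xrightarrow{P}0$. If $A\le1$, then
$E|r_n^A-g^A|$ is at most $2g^A$ and tends to zero at each cell, so dominated
convergence applies. If $A>1$, the same reasoning gives
$E\sum|r_n-g|D^{1/A}\to0$. Thus $r_nD^{1/A}\to gD^{1/A}$ in $\ell^1$ in
probability, and the map $a\mapsto|a|^A$ is continuous from $\ell^1$ to $\ell^1$.

It follows that $U_n\xrightarrow{P}0$. It also follows that $\nabla^2M_n(\theta)$
converges in probability, uniformly on $\omega$, to the continuous function
$\sum g^A\nabla^2m_\theta$. So there are $c>0$ and a closed ball $\omega'$ about
$\theta^g$ such that, with probability tending to one, all eigenvalues of
$\nabla^2M_n$ are at most $-c$ throughout $\omega'$. On this event $M_n$ is
strictly concave on $\omega'$, and there
\[
M_n(\theta)-M_n(\theta^g)\le|U_n|\,|\theta-\theta^g|-\tfrac c2|\theta-\theta^g|^2 .
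\]
Its maximizer $\theta_n$ over $\omega'$ lies within $2|U_n|/c$ of $\theta^g$. With
probability tending to one, $\theta_n$ is thus interior and is the only root in
$\omega'$. Integrating $\nabla^2M_n$ along the segment from $\theta^g$ to
$\theta_n$ gives \eqref{eq:root}.

If $B>0$, then $\|h_\theta^B\|_{\kappa/B}=1$, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sup_{\theta\in\Theta}|M(r,\theta)-M(g,\theta)|\le B^{-1}\|r^A-g^A\|_{\kappa/A}.
\end{equation}
The right side tends to zero whenever the density $r$ tends to $g$ pointwise.
Indeed $|r^A-g^A|^{\kappa/A}\le r+g$, and $r\to g$ in $\ell^1$ by Scheff\'e's
lemma. Under the separation condition, the supremum of $M_n$ outside $\omega'$ is
therefore almost surely less than $M_n(\theta^g)$ for large $n$. This completes
part 1.

\medskip
\noindent\textbf{Consistency in Theorem \ref{th:dqm}.}
In the notation of Lemma \ref{lem:quad},
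$\|f\|_\kappa^B\{M(f,0)-M(f,\theta)\}=Q(\theta)$. By \eqref{eq:Phi},
$\Phi(\cdot,b)$ decreases strictly on $[0,b]$, vanishes at $b$ and increases
strictly thereafter. So $Q\ge0$, and $Q(\theta_k)\to0$ forces
$a_{\theta_k}^2\to f$ pointwise. By (R2) it then forces $\theta_k\to0$. Thus
$\inf_{|\theta|\ge\epsilon}Q(\theta)>0$ for each $\epsilon>0$. By
\eqref{eq:holder}, $\sup_{|\theta|\ge\epsilon}M(r,\theta)<M(r,0)$ when $\|r-f\|_2$
is small enough. Near $0$ the vector $h_\theta^B$ is pointwise continuous in
$\theta$ and has unit norm in $\ell^{\kappa/B}$, so $M(r,\cdot)$ is continuous
there. Hence a maximizer exists, and all maximizers lie within $\epsilon$ of $0$.

\medskip
\noindent\textbf{The construction for Theorem \ref{th:dqm}.}
If (a) fails, at least one of the following cases occurs, and we fix one that
does:
\[
\text{(I) } B>0,\ \beta<1/2;\qquad\text{(II) } B>0,\ A+2B<2;\qquad
\text{(III) } B\le0 .
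\]
The idea is to give every possible set of occupied rare cells its own parameter
value, at which those cells are slightly more probable.

\emph{The model.} We choose integers $n_1,H_1,n_2,H_2,\dots$ in this order, and
write
\[
\mu_k=\frac1{\log n_k},\qquad t_k=\frac{\log n_k}{\sqrt{n_k}},\qquad
y_k=\frac{\mu_k}{H_k},\qquad y_k'=\Big(\sqrt{y_k}+\frac1{n_k}\Big)^2 .
\]
Take $H_k=n_k$ in case (I) and $H_k=n_k^3$ in case (II). In case (III) take
$H_k\ge n_k$ so large that $\rho(n_k^{-2})-\rho(y_k)\ge n_k^{A+2|B|+1}$. Let the
$n_k$ grow so quickly that
\[
\sum_k\mu_k\le\tfrac12,\quad t_1<\tfrac14,\quad2t_{k+1}<t_k,\quad
n_k\sum_{j>k}\mu_j\to0,\quad n_k^{-2}\le\min(\tfrac18,y_1,\dots,y_{k-1}).
\]
The sample space consists of two cells $+$ and $-$ and of disjoint blocks
$\mathcal B_k$ of $H_k$ cells each. For every $\mathcal E\subseteq\mathcal B_k$
with $1\le|\mathcal E|\le n_k$, choose a smooth function
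$\chi_{\mathcal E}:\mathbb R\to[0,1]$ which attains the value $1$. Choose these
finitely many functions to have disjoint supports inside $(t_k,2t_k)$. Let
$c_0=(1-\sum_k\mu_k)/2$. For $\theta\in\Theta=[-1/2,1/2]$ define
\[
\phi_\theta(\pm)=c_0(1\pm\theta)^{1/\kappa},\qquad
\phi_\theta(x)=y_k+(y_k'-y_k)\sum_{\mathcal E\ni x}\chi_{\mathcal E}(\theta)
\quad(x\in\mathcal B_k),
\]
and put $f_\theta=\phi_\theta/\|\phi_\theta\|_1$. Then $f=f_0=\phi_0$.

For $\theta\in(t_k,2t_k)$, at most $n_k$ block coordinates of
$\sqrt{\phi_\theta}$ differ from those of $\sqrt f$, each by at most $1/n_k$. This
perturbation has $\ell^2$ norm at most $n_k^{-1/2}=o(t_k)$. For other $\theta$ the
block coordinates are unchanged. So $\sqrt{\phi_\theta}$ is differentiable in
$\ell^2$ at $0$. Its derivative is nonzero and orthogonal to $\sqrt f$, and is
therefore also the derivative of $\sqrt{f_\theta}$. This gives (R1). The
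parametrization is continuous, and $f_\theta(+)/f_\theta(-)$ determines $\theta$,
which gives (R2). As $M_n$ is continuous on $\Theta$, global maximizers exist.

\emph{The sample.} Take $n=n_k$ observations from $f$, and let $\mathcal E$ be the
set of occupied cells of $\mathcal B_k$. With probability tending to one, no later
block is occupied, $|r_n(\pm)-c_0|\le t_k$, and $|\mathcal E|\ge n\mu_k/4$. For the
last claim, note that $ny_k\le1$ gives $E|\mathcal E|\ge n\mu_k/2\to\infty$. Also
$\Var|\mathcal E|\le E|\mathcal E|$, because occupancy indicators are negatively
correlated. We work on this event.

\emph{The criterion near zero.} Since
$\phi_\theta^\kappa(+)+\phi_\theta^\kappa(-)$ is constant, we have
$\nu_\theta:=\|\phi_\theta\|_\kappa/\|f\|_\kappa\ge1$. The function
$\tilde M(\theta)=\sum r_n^A\rho(\phi_\theta/\nu_\theta)$ is an increasing affine
transformation of $M_n(\theta)$. By Taylor's formula,
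\[
\Big|\sum_{x\in\{+,-\}}r_n^A(x)\{\rho(\phi_\theta(x))-\rho(c_0)\}\Big|\le Ct_k^2
\qquad\text{for }|\theta|\le2t_k .
\]
If $|\theta|\le t_k$, then $\phi_\theta=f$ on all occupied block cells. As $\rho$
is increasing and $\nu_\theta\ge1$, we obtain
\begin{equation}\label{eq:near}
\sup_{|\theta|\le t_k}\tilde M(\theta)-\tilde M(0)\le Ct_k^2 .
\end{equation}

\emph{A better parameter value.} Take $\theta$ with $\chi_{\mathcal E}(\theta)=1$.
Then
\[
\nu_\theta-1\le C|\mathcal E|\{(y_k')^\kappa-y_k^\kappa\}\le Cny_k'\to0,
\]
and hence $\rho(z)-\rho(z/\nu_\theta)\le C(\nu_\theta-1)z^B$ for all $z>0$.
Therefore
\begin{equation}\label{eq:far}
\tilde M(\theta)-\tilde M(0)\ge\Delta_k-C(\nu_\theta-1)W_k-Ct_k^2,
\end{equation}
where $\Delta_k=|\mathcal E|n^{-A}\{\rho(y_k')-\rho(y_k)\}$ and
$W_k=\sum r_n^A\phi_\theta^B$.

If $B>0$, then $W_k\le C$ by H\"older's inequality. Moreover
$(y_k')^\kappa-y_k^\kappa\le\kappa(y_k')^A\{\rho(y_k')-\rho(y_k)\}$, so that
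$(\nu_\theta-1)W_k\le C(ny_k')^A\Delta_k=o(\Delta_k)$. In case (I) we have
$y_k'/y_k\to1$ and $y_k'-y_k\ge2\sqrt{y_k}/n$. In case (II) we have
$y_k'\ge n^{-2}$ and $y_k\le n^{-3}$. Thus, for some $c>0$,
\[
\Delta_k\ge c\,\mu_k^{B+1/2}n^{-\beta-1/2}\ \text{ in case (I)},\qquad
\Delta_k\ge c\,\mu_kn^{1-A-2B}\ \text{ in case (II)} .
\]
In case (III), $A\ge1$ and $\phi_\theta\ge n^{-2}$ on every occupied cell. So
$W_k\le n^{2|B|}$, whereas $\Delta_k\ge n^{2|B|+1}$.

In all three cases the right side of \eqref{eq:far}, divided by
$t_k^2=n^{-1}\log^2n$, tends to infinity. Comparing with \eqref{eq:near}, we see
that for large $k$ every global maximizer satisfies $|T(r_{n_k})|>t_k$, as
required.

\end{document}
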